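# Minimax Graph Denoising with Holomorphic Framelet Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Framelet regularizers denoise a graph signal by penalizing the $\ell_1$ norm of its undecimated framelet coefficients. They are applied to arbitrary graphs, although their filters come from Euclidean wavelet theory. This paper determines exactly which filter banks work on all graphs. With weights calibrated to the noise, the regularizer is minimax within a subpolynomial factor, on every graph and over every $\ell_p$ Sobolev ball with $1\le p<2$, if and only if its filters extend holomorphically and with rapid decay to the right half-plane. Haar-type and band-limited filters therefore lose a power of the graph size. An explicit logistic filter loses at most a squared logarithm, without knowledge of the smoothness or the radius. For the ideal risk of framelet shrinkage, the half-plane is replaced by the sector of half-angle $\arcsin(2/p-1)$. We also obtain a formula, accurate up to a squared logarithm, for the minimax risk on any graph.

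## 1 Introduction

Signals measured on a network are noisy, and their smoothness often varies from one region to another. A quadratic smoother removes local detail together with the noise. Zhou et al. [1], following Dong [2], instead penalize the $\ell_1$ norm of the framelet coefficients. They attribute most of their empirical gain to this term, even when the edges are also corrupted. Their theory concerns the solver and leaves the statistical error of the solution open.

On a regular grid, wavelet methods are nearly minimax over a whole scale of smoothness classes. A real network may contain hubs, bottlenecks and expanding regions, and has no dimension from which a rate could be read. This raises the first question: ***Can one framelet regularizer be nearly optimal on every graph, without knowing the smoothness of the signal?*** The filter bank must be chosen as well, and in practice it is copied from the Euclidean case. So we also ask: ***Which filter banks have this property?***

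We answer both questions. Theorems 1 and 2 express the minimax risk through the local spectral distribution of the graph, and show that a single regularizer attains it up to a squared logarithm. No geometric assumption is made. Theorem 3, the main result, shows that near-optimality on all graphs is equivalent to a condition on the filters in the complex plane. The Haar-type filter of [1], [2] violates this condition, as does every band-limited filter.

Section 2 reviews earlier work. Section 3 introduces the model and proves the lower bound. Section 4 relates the risk of the regularizer to sparsity. Section 5 states the main results, Section 6 gives examples, and Section 7 concludes. The two longer proofs are in the appendices.

## 2 Related Work

### 2.1 Framelets on Graphs

Spectral graph wavelets were introduced in [3]. Tight versions are used for denoising [2], [6], [7] and in graph neural networks [1], [4]. Relating the sparsity of their coefficients to the signal and the graph was raised as an open issue in [5].

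The closest statistical result is due to Göbel, Blanchard and von Luxburg [6]. They calibrate each threshold to the norm of its atom, as we do, and bound the risk of frame shrinkage by an ideal risk in the manner of Donoho and Johnstone [8]. They do not compare this ideal risk with the minimax risk. For their band-limited filters, we show that the two can differ by a power of the graph size.

### 2.2 Minimax Denoising

Our model for simultaneous near-optimality is the Euclidean theory in [9]. Localized frames beyond Euclidean space are built in [10] under volume doubling and heat kernel estimates. On graphs, minimax rates are known for $\ell_2$ Sobolev balls under an eigenvalue growth law [11]. For $\ell_1$ smoothness there are upper bounds on general graphs [12], [14], with matching rates on grids and bounded-degree trees [13]–[15]. Our bounds match, up to logarithms, on each individual graph.

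### 2.3 Spectral Multipliers

Clerc and Stein [16] found that $L^p$ multipliers on noncompact symmetric spaces must be holomorphic. A sectorial version for the Ornstein–Uhlenbeck operator appears in [17]. The angle $\arcsin|2/p-1|$ governs symmetric Markov semigroups [18], [19]. These results suggest the form of Theorem 3. The new step is to derive holomorphy from the risk of a nonlinear estimator on finite graphs, where each graph sees only countably many values of a filter and a subpolynomial loss is allowed.

## 3 Graph Signals and Their Minimax Risk

### 3.1 Noise and Smoothness

A graph has $n\ge2$ nodes, symmetric edge weights $w_{uv}\ge0$ and node weights $\mu_v>0$. It is always connected. Its Laplacian and norms are
$$
(Lf)(v)=\frac1{\mu_v}\sum_u w_{uv}\big(f(v)-f(u)\big),\qquad \|f\|_p^p=\sum_v\mu_v|f(v)|^p .
$$
The operator $L$ is self-adjoint for the corresponding inner product. Taking $\mu_v$ to be the degree gives the graph norms of [1]. Taking $\mu\equiv1$ gives the combinatorial Laplacian.

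We observe $x=f+\xi$, where the $\xi(v)$ are independent $\mathcal N(0,\sigma^2/\mu_v)$ and $\sigma$ is known. After rescaling, $\sigma=1$ and $\min_v\mu_v=1$. Put $N=\sum_v\mu_v$. Thus $N=n$ when $\mu\equiv1$, and $N\le n^2$ for the degrees of an unweighted graph. For $p\le q$,
$$
\|f\|_q\le\|f\|_p\le N^{1/p-1/q}\|f\|_q. \tag{1}
$$
We write $\delta_v=\mathbf 1_v/\mu_v$, so that $\langle f,\delta_v\rangle=f(v)$, $\|\delta_v\|_1=1$ and $\|\delta_v\|_2\le1$.

For $s>0$, $1\le p<2$ and $r>0$, the Sobolev ball and its minimax risk are
$$
\Theta(r)=\{f:\|L^sf\|_p\le r\},\qquad \mathcal R^*(r)=\inf_{\tilde f}\sup_{f\in\Theta(r)}\mathbb E\|\tilde f(x)-f\|_2^2 .
$$
For $p=1$, $\mu\equiv 1$ and integer $s$, these are the odd-order trend filtering classes of [12]. Constants denoted by $c$ or $C$, or implicit in $\lesssim$, may depend on $s$, $p$ and the filters involved. They never depend on the graph or on $r$.

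### 3.2 Spectral Filters on $\ell_p$

Set $S_\theta=\{z\ne0:|\arg z|<\theta\}$ and
$$
\theta_p=\arcsin(2/p-1).
$$
Let $\mathcal A(\theta)$ be the class of functions on $(0,\infty)$ that extend holomorphically to $S_\theta$ and satisfy
$$
|g(z)|\le C_{b,\theta'}\min(|z|,|z|^{-1})^b,\qquad z\in S_{\theta'}, \tag{2}
$$
for all $b>0$ and $\theta'<\theta$. This class is closed under multiplication by real powers of $z$. Functions satisfying (2) are given the value $0$ at the origin.

We use the theorem of Liskevich and Perelmuter [18]: for $1<q\le2$, the operator $e^{-zL}$ is a contraction on complex $\ell_q$ whenever $|\arg z|\le\pi/2-\theta_q$. For $q=1$ the same statement is the Markov property.

**Lemma 1.** *Let $1\le q\le2$. If $g$ is holomorphic and satisfies (2) on some $S_{\theta'}$ with $\theta'>\theta_q$, for some $b>0$, then $\|g(tL)\|_{q\to q}\le C_{g,q}$ for all $t>0$. If $g\in\mathcal A(\theta_p)$, then $\|g(tL)\|_{p\to p}\le C_\varepsilon N^\varepsilon$ for all $t,\varepsilon>0$.*

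*Proof.* Fix an angle $\vartheta\in(\theta_q,\theta')$. The Laplace transform of the semigroup along the boundary rays of its contraction sector gives $\|(z-L)^{-1}\|_{q\to q}\le C/|z|$ on $|\arg z|=\vartheta$. Insert this in $g(tL)=\frac1{2\pi i}\int g(tz)(z-L)^{-1}dz$, taken over those two rays. For the second claim, take $q>p$ close to $p$ and use (1). ∎

### 3.3 The Local Spectral Profile

Let $(\lambda_k,\chi_k)$ be the orthonormal eigenpairs of $L$. Define
$$
e_v(\lambda)=\sum_{\lambda_k\le\lambda}\chi_k(v)^2,\qquad a=\frac{sp}{2-p},
$$
and
$$
m(\kappa)=\sup_{\lambda>0}\sum_v\mu_v\big(e_v(\lambda)-\kappa^2\lambda^{2a}\big)_+,\qquad
Q(r)=\inf_{\kappa>0}\big\{\kappa^{2-p}r^p+m(\kappa)\big\}. \tag{3}
$$
The sum $\sum_v\mu_ve_v(\lambda)$ counts the eigenvalues up to $\lambda$, and $m(\kappa)$ retains the spatially concentrated part of that count. Both $m$ and $Q$ lie in $[1,n]$.

**Lemma 2.** *Suppose $0\le g(\lambda)\lesssim(1+\lambda)^{-2a-1}$. For all $t,\kappa>0$ there are $b_v\ge0$ with*
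$$
\langle g(tL)\delta_v,\delta_v\rangle\le C\kappa^2t^{-2a}+b_v,\qquad \sum_v\mu_vb_v\le Cm(\kappa).
$$

*Proof.* The inner product is at most $C\sum_{l\ge0}2^{-(2a+1)l}e_v(2^l/t)$. Bound each $e_v(\lambda)$ by $\kappa^2\lambda^{2a}+(e_v(\lambda)-\kappa^2\lambda^{2a})_+$ and sum. ∎

**Theorem 1.** *On every graph, $\mathcal R^*(r)\ge c\,Q(r)$ for all $r>0$.*

*Proof.* Write $Q=Q(r)$ and choose $\kappa$ with $\kappa^{2-p}r^p=Q/2$. Then $m(\kappa)\ge Q/2$. Hence for some $\lambda$ the set $U=\{v:e_v(\lambda)>\kappa^2\lambda^{2a}\}$ satisfies $\sum_{v\in U}\mu_ve_v(\lambda)\ge Q/3$.

We first build one smooth atom at each $v\in U$, at a scale adapted to that node. Let $l_v$ maximize $4^{-al}e_v(2^l\lambda)$ over integers $l\ge0$. Put $\lambda_v=2^{l_v}\lambda$ and $E_v=e_v(\lambda_v)$. Then
$$
E_v\ge4^{al_v}e_v(\lambda)>\kappa^2\lambda_v^{2a},\qquad e_v(2^l\lambda_v)\le4^{al}E_v\quad(l\ge0). \tag{4}
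$$
Fix an integer $M>a+s$ and set
$$
\varphi_v=(I+L/\lambda_v)^{-M}\delta_v,\qquad \rho_v=\|\varphi_v\|_2,\qquad u_v=\varphi_v/\rho_v.
$$
We have $\rho_v^2\ge4^{-M}E_v$. The vector $\psi_v=(L/\lambda_v)^s\varphi_v$ satisfies $\|\psi_v\|_1\lesssim1$ by Lemma 1. By (4),
$$
\|\psi_v\|_2^2\lesssim\sum_{l\ge0}4^{-(M-s)l}e_v(2^l\lambda_v)\lesssim\rho_v^2.
$$
Hölder's inequality $\|\psi\|_p^p\le\|\psi\|_1^{2-p}\|\psi\|_2^{2p-2}$ now gives
$$
\|L^su_v\|_p^p\lesssim\lambda_v^{sp}\rho_v^{p-2}\lesssim\kappa^{p-2}=2r^p/Q. \tag{5}
$$

Next we select many well-separated atoms. For every $h$, (4) gives
$$
\sum_{v\in U}\mu_ve_v(\lambda)\langle u_v,h\rangle^2
\le4^M\sum_{l\ge0}4^{-al}\big\|(I+L/(2^l\lambda))^{-M}h\big\|_2^2\le C_1\|h\|_2^2.
$$
Sum this over an orthonormal basis of any subspace of dimension less than $Q/(6C_1)$. It follows that some $u_v$ is at distance at least $1/2$ from that subspace. For $d=\lfloor c_1Q\rfloor$ with $c_1$ small, we can therefore choose atoms $u^1,\dots,u^d$, each at distance at least $1/2$ from the span of its predecessors.

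Suppose $d\ge1$. Let $F=\sum_l\gamma_lu^l$, with $\gamma$ uniform on $[-1,1]^d$. Since $p\le2$, Jensen's inequality at each node and (5) give
$$
\mathbb E\|L^sF\|_p^p\le\sum_l\|L^su^l\|_p^p\le r^p/2
$$
when $c_1$ is small enough. So $F\in\Theta(r)$ with probability at least $1/2$. Condition on this event and use the result as a prior.

The prior is uniform on a set of $d$-dimensional volume at least $1/2$, and $\mathbb E\|F\|_2^2\le2d/3$. Its differential entropy is at least $-\log2$, and its mutual information with $F+\xi$ is at most $d/3$. The Gaussian maximum-entropy bound [20] shows that every estimator has Bayes risk at least
$$
\frac d{2\pi e}\exp\Big(-\frac{2\log2}d-\frac23\Big)\gtrsim d.
$$
Finally, $\mathcal R^*(r)\ge1$ because $\Theta(r)$ contains all constants. Thus $\mathcal R^*(r)\gtrsim\max(1,d)\gtrsim Q$. ∎

## 4 The Risk of a Framelet Regularizer

### 4.1 Framelet Transform and Objective Function

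A *filter bank* is a finite family of continuous real functions $\beta$ on $(0,\infty)$ such that
$$
\sum_\beta\sum_{j\in\mathbb Z}\beta(2^j\lambda)^2=1\qquad(\lambda>0).
$$
Its members, which we call filters, are the frequency responses of the framelet generators. We set $\beta(0)=0$. For an index $i=(\beta,j,v)$, put
$$
f_i=\big(\beta(2^jL)f\big)(v),\qquad \sigma_i=\|\beta(2^jL)\delta_v\|_2\le1,\qquad \mu_i=\mu_v.
$$
The transform $\mathcal Wf=(f_i)$ maps into $\ell_2$ with weights $\mu_i$. It satisfies $\mathcal W^*\mathcal Wf=f-\bar f$, where $\bar f$ is the weighted mean. Also $\xi_i\sim\mathcal N(0,\sigma_i^2)$ and $\sum_i\mu_i\sigma_i^2=n-1$.

The framelet regularizer is
$$
\hat f=\arg\min_u\ \frac12\|u-x\|_2^2+\nu\sum_i\mu_i\sigma_i|u_i|,\qquad \nu=1+\sqrt{2\log n}. \tag{6}
$$
This is the node denoising model of [1], [2], with all levels included and with weights proportional to the noise in each coefficient. It does not depend on $s$, $p$ or $r$. Write
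$$
\mathcal R(f)=\mathbb E\|\hat f-f\|_2^2,\qquad
\mathcal I(f)=\sum_i\mu_i\min(f_i^2,\sigma_i^2),\qquad
\mathcal J(f)=\sum_i\mu_i\min(\sigma_i|f_i|,\sigma_i^2).
$$
The quantity $\mathcal I$ is the *ideal risk* of [6], [8]. Soft shrinkage in a finite Parseval frame has risk at most $(2\log n+1)(1+\text{ideal risk})$ [6, Theorem 3].

### 4.2 Risk and Sparsity

The first claim below uses the standard basic inequality for the Lasso. The second is a converse: small risk along a ray forces sparse coefficients.

**Lemma 3.** *For every filter bank:*

1. *For all $f$ and $f'$, we have $\mathcal R(f)\le8\|f-f'\|_2^2+8+16\nu^2\mathcal J(f')$.*
2. *If $\|f\|_2\le1$ and $A\ge1$, then $\mathcal I(Af)\le2+A+A\int_1^A\mathcal R(yf)\,y^{-2}dy$.*

*Proof.* The penalty in (6) is the support function of the compact convex set $Z=\{\mathcal W^*z:|z_i|\le\nu\sigma_i\}$. Hence $x-\hat f$ is the projection of $x$ on $Z$. It equals $\mathcal W^*z$ for some $z$ with $|z_i|\le\nu\sigma_i$ and $z_i\hat f_i=\nu\sigma_i|\hat f_i|$.

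Let $\xi_i'$ be $\xi_i$ clipped at $\pm(\nu-1)\sigma_i$, and put $\zeta=\xi-\mathcal W^*\xi'$. A standard Gaussian $X$ satisfies $\mathbb E(|X|-y)_+^2\le e^{-y^2/2}$ for $y\ge 0$. Therefore
$$
\mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|_2^2\le1+(n-1)/n\le2.
$$

*Claim 1.* The error $h=\hat f-f$ satisfies
$$
\|h\|_2^2=\langle\zeta,h\rangle+\sum_i\mu_i(\xi_i'-z_i)h_i.
$$
Each $(\xi_i'-z_i)h_i$ is at most $2\nu\sigma_i|h_i|$. It is also at most $2\nu\sigma_i|f_i|$, because $(\xi_i'-z_i)\hat f_i\le0$. Use the first bound and Cauchy–Schwarz where $|f_i|>\sigma_i$, and the second bound elsewhere. This gives $\|h\|_2^2\le2\|\zeta\|_2^2+8\nu^2\mathcal J(f)$.

Apply this with $f'$ in place of $f$. The map $x\mapsto\hat f$ is nonexpansive, so $\mathcal R(f)\le2\mathcal R(f')+8\|f-f'\|_2^2$.

*Claim 2.* For fixed $\xi$, let
$$
\Phi(A)=\max_{u\in Z-\xi}\big\{A\langle u,f\rangle-\tfrac12\|u\|_2^2\big\}.
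$$
The maximizer $u_A$ is the projection of $Af$ on $Z-\xi$, which is $Af-\hat f(Af+\xi)$. Since $\Phi'(A)=\langle u_A,f\rangle$, we have $(\Phi(A)/A)'=\|u_A\|_2^2/(2A^2)$. Also $\Phi(1)\le1/2$. Consequently,
$$
2\,\mathbb E\Phi(A)\le A+A\int_1^A\mathcal R(yf)\,y^{-2}dy.
$$
Let $g_i$ be $Af_i$ clipped at $\pm\sigma_i$. The point $\mathcal W^*g-\zeta$ lies in $Z-\xi$. Moreover, $A\langle\mathcal W^*g,f\rangle\ge\mathcal I(Af)\ge\|\mathcal W^*g\|_2^2$. Testing the maximum at this point gives $2\,\mathbb E\Phi(A)\ge\mathcal I(Af)-2$. ∎

## 5 Filter Banks That Denoise Every Graph

### 5.1 Optimality of Holomorphic Filters

**Theorem 2.** *Let $s>0$ and $1\le p<2$. The following hold on every graph, for all $r,\varepsilon>0$ and $f\in\Theta(r)$.*

1. *If the filters lie in $\mathcal A(\theta)$ for some $\theta>\pi/2$, then $\mathcal R(f)\le C(\log N)^2Q(r)$.*
2. *If they lie in $\mathcal A(\pi/2)$, then $\mathcal R(f)\le C_\varepsilon N^\varepsilon Q(r)$.*
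3. *If they lie in $\mathcal A(\theta_p)$, then $\mathcal I(f)\le C_\varepsilon N^\varepsilon Q(r)$.*

The proof is in Appendix A. Section 6.1 gives a filter in $\mathcal A(\pi)$. With that filter, Theorems 1 and 2 yield
$$
c\,Q(r)\le\mathcal R^*(r)\le\sup_{f\in\Theta(r)}\mathcal R(f)\le C(\log N)^2Q(r) \tag{7}
$$
on every graph, simultaneously for all $s$, $p$ and $r$. The constants do not depend on the range of the edge weights.

### 5.2 Characterization of the Filter Banks

Call a filter bank *universal at $p$* if, for all $s,\varepsilon>0$, there is a constant $C_{s,\varepsilon}$ such that
$$
\sup_{f\in\Theta(r)}\mathcal R(f)\le C_{s,\varepsilon}N^\varepsilon\,\mathcal R^*(r) \tag{8}
$$
on every graph and for every $r$. Call it *ideally universal at $p$* if the same holds with $\mathcal I(f)$ in place of $\mathcal R(f)$.

**Theorem 3.** *For every filter bank:*

1. *The following are equivalent: the bank is universal at every $p\in[1,2)$; it is universal at $p=1$; all its filters lie in $\mathcal A(\pi/2)$.*
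2. *For each $p\in[1,2)$, the bank is ideally universal at $p$ if and only if all its filters lie in $\mathcal A(\theta_p)$.*
3. *Suppose that (8), or its version for $\mathcal I$, holds for a single pair $(s,p)$ and every $\varepsilon$, on graphs with $\mu\equiv1$. Then each filter extends holomorphically to $S_{\theta_p}$. On each smaller sector it satisfies a bound $|\beta(z)|\le C(1+|z|)^C$.*

Sufficiency in claims 1 and 2 follows from Theorems 1 and 2. Appendix B proves necessity and claim 3.

### 5.3 Structure Noise

The profile $Q$ is stable under arbitrary changes to a few edges.

**Corollary 1.** *Let two graphs have the same nodes and node weights, and differ in $k$ edge weights. Their profiles satisfy $Q'(r)\lesssim Q(r)+k$.*

*Proof.* Put $X=(I+L/\lambda)^{-1}$, define $X'$ likewise, and fix an integer $M\ge2a+1$. The difference $X'-X$ has rank at most $k$ and norm at most $1$. Hence $X'^M-X^M$ has trace norm at most $Mk$, and so
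$$
\sum_v\mu_v\big|\langle(X'^M-X^M)\delta_v,\delta_v\rangle\big|\le Mk.
$$
Now use $e_v'(\lambda)\le2^M\langle X'^M\delta_v,\delta_v\rangle$ and apply Lemma 2 to $X^M$. This gives $m'(C\kappa)\lesssim m(\kappa)+k$, and (3) finishes the proof. ∎

**Remark 1.** Take unweighted graphs, $\mu\equiv1$, $s=p=1$ and $f\in\Theta(r)$ with values in $[0,1]$. Then $\|L'f\|_1\le r+2k$. The regularizer in (7), run on the corrupted graph, has risk at most $C(\log n)^2\big(Q(r+2k)+k\big)$, where $Q$ belongs to the clean graph. The corrupted edges need not be identified.

## 6 Examples

### 6.1 A Logistic Filter

On $S_\pi$, define
$$
\phi(z)=z^{1/2}-z^{-1/2},\qquad \alpha(z)=\frac1{1+e^{\phi(z)}},\qquad \beta_*(z)=\sqrt{\alpha(z)-\alpha(2z)}.
$$
The real part of $\phi$ vanishes only on $|z|=1$, where $|\phi|<2<\pi$. So $\alpha$ has no poles. The difference $\phi(2z)-\phi(z)$ is a positive combination of $z^{1/2}$ and $z^{-1/2}$, and thus has positive real part. Hence $\alpha(z)-\alpha(2z)$ has no zeros, and it has a holomorphic square root that is positive on the positive axis.

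The sum $\sum_j\beta_*(2^j\lambda)^2$ telescopes to $1$. On smaller sectors, $|\beta_*(z)|\le C\exp(-c\max(|z|,|z|^{-1})^{1/2})$. Therefore $\{\beta_*\}$ is a filter bank in $\mathcal A(\pi)$.

**Remark 2.** Levels with total $\sum\mu_i\sigma_i^2\le1$ may be omitted from (6). Setting $\xi_i'=z_i=0$ on them changes only a constant in Lemma 3(1). For $\beta_*$, the bound (7) then needs only $O(\log(\lambda_{\max}/\lambda_{\min})+\log\log(3n))$ levels, where $\lambda_{\min}$ is the least positive eigenvalue.

### 6.2 Haar-Type and Band-Limited Filters

The Haar generator has frequency response $\sin^2(\lambda/4)/(\lambda/4)$, which grows exponentially along every nonreal ray. A nonzero filter that vanishes on an interval, as in [6], [7], has no holomorphic extension at all.

By Theorem 3(3), both kinds fail for **every** $s>0$ and $p\in[1,2)$. Precisely, there are $\varepsilon>0$, graphs with $\mu\equiv1$ and radii $r$ such that
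$$
\sup_{f\in\Theta(r)}\mathcal R(f)\ge n^\varepsilon\,\mathcal R^*(r).
$$
The graphs can be taken arbitrarily large, since $\mathcal R\lesssim n\log n$ and $\mathcal R^*\ge1$. The same holds for $\mathcal I$. The failure occurs even for arbitrarily small $s$, so it is not caused by a shortage of vanishing moments.

### 6.3 Tori and Expanders

Let $\mu\equiv1$ and $r^p\le n$. On the $D$-dimensional discrete torus, $e_v(\lambda)\asymp n^{-1}+\min(\lambda,1)^{D/2}$. With constants depending also on $D$, (3) gives
$$
Q(r)\asymp1+\max\Big\{r^p,\ n\,(rn^{-1/p})^{2D/(4s+D)}\Big\}.
$$
For $p=1$ the two regimes meet at $D=4s$. This is the transition found in [15] for Kronecker classes of the same differential order. On bounded-degree expanders, (3) gives $Q(r)\asymp1+r^p$ for every $s$, with constants depending also on the degree and the spectral gap.

## 7 Conclusion

One noise-calibrated framelet regularizer is nearly minimax on every graph and over all Sobolev balls with $1\le p<2$. The filter banks with this property are exactly those that are holomorphic and rapidly decreasing in the right half-plane.

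The negative results are worst-case statements over weighted graphs. They concern the calibration in (6), and do not cover weights tuned separately for each level and data set. We do not know whether the exponent $2$ in (7) is optimal. The self-expressive structure term of [1] is not analyzed here.

## Appendix A: Proof of Theorem 2

Write $Q=Q(r)$, and $W_k=\beta(2^jL)$ for $k=(\beta,j)$. For $q\in\{1,p\}$, let $B_q\ge1$ bound $\|(tL)^b\beta(tL)\|_{q\to q}$ over all filters, all $t>0$ and $b\in\{-s,\,a+1,\,-a-1\}$. We prove
$$
\mathcal I(f)\lesssim B_p^2\,Q\log N,\qquad \mathcal R(f)\lesssim B_1^2B_p^2\,Q(\log N)^2. \tag{9}
$$
All three claims then follow from Lemma 1.

**Step 1: Sorting the levels.** Choose $\kappa$ with $\kappa^{2-p}r^p+m(\kappa)\le2Q$, and put $\tau_j=\kappa2^{-aj}$. Since $a(2-p)=sp$,
$$
\|W_kf\|_p\le B_pr2^{js},\qquad \tau_j^{2-p}\|W_kf\|_p^p\le2B_p^2Q. \tag{10}
$$
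Call level $j$ *coarse* if $\tau_j\le1/N$, *fine* if $\tau_j^{2-p}\ge2N$, and *middle* otherwise. There are $O(\log N)$ middle levels.

On a fine level, $(r2^{js})^p=\kappa^{2-p}r^p\tau_j^{p-2}\le1$. By (1), (10) and a geometric sum,
$$
\sum_{k\ \mathrm{fine}}\|W_kf\|_2^2\lesssim B_p^2. \tag{11}
$$

**Step 2: The noise levels.** Let $j_1$ be the first coarse level. Apply Lemma 2 with $t=2^{j_1}$ to $g(\lambda)=\sum_\beta\sum_{j\ge0}\beta(2^j\lambda)^2$. This gives
$$
\sum_{i\ \mathrm{coarse}}\mu_i\sigma_i^2\lesssim N\tau_{j_1}^2+m(\kappa)\lesssim Q.
$$
On a middle level, Lemma 2 applied to $\beta^2$ gives $\sigma_i^2\le C\tau_j^2+b_i$, where $\sum\mu_ib_i\lesssim Q$ over that level.

Call $i$ *heavy* if it is coarse, or if it is middle and $\sigma_i^2\le2b_i$. Then
$$
\sum_{i\ \mathrm{heavy}}\mu_i\sigma_i^2\lesssim Q\log N,\qquad \sigma_i\lesssim\tau_j\ \text{ for all other } i. \tag{12}
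$$
On fine levels the second bound follows from $\sigma_i\le1\le\tau_j$.

For the middle indices that are not heavy, use $\min(f_i^2,\sigma_i^2)\le\sigma_i^{2-p}|f_i|^p$. Together, (10)–(12) prove the first bound in (9).

**Step 3: A sparse approximation.** Define
$$
g_k=\begin{cases}
W_kf & \text{on coarse levels},\\
W_kf\cdot\mathbf 1\{|W_kf|>\tau_j\} & \text{on middle levels},\\
0 & \text{on fine levels},
\end{cases}
\qquad f'=\bar f+\sum_kW_kg_k.
$$
By (10) and (11),
$$
\|f-f'\|_2^2\le\sum_k\|W_kf-g_k\|_2^2\lesssim B_p^2Q\log N,\qquad \tau_j\|g_k\|_1\lesssim B_p^2Q. \tag{13}
$$
For the last bound on a coarse level, note that entries of size at most $\tau_j$ contribute at most $N\tau_j^2\le1$.

**Step 4: The coefficients of the approximation.** Let $k'=(\beta',j')$. In the product $W_{k'}W_k$, multiply the factor of lower level by $L^{-a-1}$ and the other factor by $L^{a+1}$. This shows that
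$$
\|W_{k'}W_k\|_{1\to1}\le B_1^2\,2^{-(a+1)|j-j'|}.
$$
Consequently,
$$
\sum_{k'\ \text{not coarse}}\tau_{j'}\|W_{k'}f'\|_1
\le B_1^2\sum_{k'\ \text{not coarse}}\ \sum_{k\ \text{not fine}}2^{-|j-j'|}\tau_j\|g_k\|_1
\lesssim B_1^2B_p^2Q\log N.
$$
Here each middle level $j$ contributes $O(1)$ to the sum of $2^{-|j-j'|}$. All coarse levels together contribute $O(1)$, because then $j'<j_1\le j$.

By (12), $\mathcal J(f')\lesssim B_1^2B_p^2Q\log N$. Lemma 3(1) and (13) give the second bound in (9). ∎

## Appendix B: Proof of Theorem 3

Throughout, $\mu\equiv1$ and $N=n$. Fix $(s,p)$ and assume (8), or its version for $\mathcal I$, for every $\varepsilon$. Fix a filter $\beta\not\equiv0$ and a point $\lambda_0>0$ with $\beta(\lambda_0)\ne0$. Recall that $|\beta|\le1$. Steps 1–4 prove claim 3, and Step 5 completes claims 1 and 2.

**Step 1: A sparsity inequality.** Partition the nodes into $d$ cells, and let $\Pi$ average over each cell. Suppose that
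$$
L=L_0+\omega(I-\Pi), \tag{14}
$$
where $\omega>0$ and $L_0$ is a graph Laplacian commuting with $\Pi$. The second term adds a weighted clique on each cell.

The formula $(L_0+\omega)^{-s}=\Gamma(s)^{-1}\int_0^\infty y^{s-1}e^{-\omega y}e^{-yL_0}dy$ shows that this operator has $\ell_p$ norm at most $\omega^{-s}$. For $f\in\Theta(r)$, the vector
$$
g=(I-\Pi)f=(L_0+\omega)^{-s}(I-\Pi)L^sf
$$
therefore has $\|g\|_p\le2\omega^{-s}r$.

Estimate $\Pi f$ by $\Pi x$. Estimate $g$ by soft thresholding the entries of $(I-\Pi)x$ at $\nu-1$. An entry with noise $z$ has error at most $\min(|g(v)|,2\nu)+(|z|-\nu+1)_+$, and $z$ is Gaussian with variance at most $1$. Hence
$$
\mathcal R^*(r)\lesssim(d+\omega^{-sp}r^p)\log n.
$$
It follows that, for $\|f\|_2\le1$ and $1\le A\le n$,
$$
\mathcal I(Af)\le C_\varepsilon n^\varepsilon\big(Ad+A^p\omega^{-sp}\|L^sf\|_p^p\big). \tag{15}
$$
Under the hypothesis on $\mathcal I$ this is immediate. Under the hypothesis on $\mathcal R$ it follows from Lemma 3(2), since $\int_1^Ay^{p-2}dy\le A^{p-1}\log A$.

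**Step 2: Layered test graphs.** Fix integers $q_1>q_2\ge1$ and put $q=q_1/q_2$. Constants may now depend on $q_1$ and $q_2$. Given $t>0$, let $h\ge1$ be the least integer with $tq^{1-h}\le\lambda_0/2$.

For $H\ge h$, take layers $V_0,\dots,V_H$ with $|V_l|=2q_1^lq_2^{H-l}$. Split each of the last $h$ layers into $2q_1^{H-h}$ equal numbered blocks. Blocks with the same number form a *leg*. There are at least two legs, each with at most $hq_1^h$ nodes.

For $1\le l\le H-h+1$, join each node of $V_l$ to all of $V_{l-1}$. For larger $l$, join it to the nodes of $V_{l-1}$ in its own leg. In both cases these edges receive equal weights that sum to $t$.

Let $L_0$ be the resulting Laplacian, and let $\Pi$ average over layers. On functions that are constant on layers, $L_0$ acts as $tT$, where
$$
(Tg)(l)=\big(g(l)-g(l-1)\big)+q\big(g(l)-g(l+1)\big)
$$
and differences leaving $\{0,\dots,H\}$ are omitted. Being self-adjoint, $L_0$ therefore commutes with $\Pi$.

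The legs keep the noise level on the last layer from being too small. Restrict $T$ to $\{H-h+1,\dots,H\}$ with zero boundary value at $H-h$. This operator is self-adjoint for the weights $q^l$. Testing with the constant function shows that its least eigenvalue $\gamma$ lies in $(0,q^{1-h}]$. The corresponding eigenfunction $\varphi$ is positive by the Perron–Frobenius theorem. It is increasing, because
$$
q^l\big(\varphi(l)-\varphi(l-1)\big)=\gamma\sum_{k\ge l}q^k\varphi(k).
$$
Define $L$ by (14) with $\omega=\lambda_0-t\gamma\ge\lambda_0/2$. The function equal to $\varphi$ on one leg, to $-\varphi$ on another and to $0$ elsewhere is an eigenvector of $L$ with eigenvalue $\lambda_0$. Its modulus is largest on $V_H$. So for every $v\in V_H$,
$$
\sigma_{(\beta,0,v)}^2\ge\frac{\beta(\lambda_0)^2}{2hq_1^h}\ge c(1+t)^{-C}. \tag{16}
$$

Write $X\preceq Y$ if, for every $\varepsilon>0$, we have $X\le C_\varepsilon e^{\varepsilon H}(1+t)^CY$ with constants independent of $t$ and $H$. Note that $n=e^{O(H)}$ and that there are $H+1$ cells.

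Let $f$ be constant on layers with $\|f\|_p=1$, so that $\|f\|_2\le1$. The matrix $I-L_0/(t+tq)$ is symmetric and stochastic. The binomial series of exponent $s$ converges absolutely, so $\|L^sf\|_p=\|L_0^sf\|_p\lesssim t^s$.

Let $y$ be the common value of $\beta(L)f$ on $V_H$. Then $|y|\le1$. If $|y|\ge|V_H|^{-1/p}$, apply (15) with $A=1/|y|$. The coefficients of $Af$ at $(\beta,0,v)$, $v\in V_H$, have modulus $1$, so (16) gives $|V_H|\preceq|y|^{-p}$. In either case $|y|\preceq|V_H|^{-1/p}$. By homogeneity, every $g$ on $\{0,\dots,H\}$ satisfies
$$
\big|(\beta(tT)g)(H)\big|\preceq\Big(\sum_lq^{l-H}|g(l)|^p\Big)^{1/p}. \tag{17}
$$

**Step 3: Decay of sine coefficients.** Put
$$
\Lambda(w)=1+q-2\sqrt q\cos w,\qquad F(w)=\beta(t\Lambda(w))\sin w,\qquad \eta=\Big(\frac1p-\frac12\Big)\log q.
$$
For integers $1\le d<K$, let
$$
c_{d,K}=\frac2K\sum_{k=1}^{K-1}F(\pi k/K)\sin(\pi kd/K).
$$

Take $K=H+1$. Factor $T=D^*D$, where $(Dg)(l)=g(l)-g(l-1)$ for $1\le l\le H$. Here $(D^*u)(l)=u(l)-qu(l+1)$, with $u(0)=u(K)=0$. The matrix $DD^*$ is tridiagonal with constant diagonals $-1$, $1+q$ and $-q$. Its eigenvectors are $q^{-l/2}\sin(\pi kl/K)$, with eigenvalues $\Lambda(\pi k/K)$.

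Let $g=D^*\mathbf 1_{K-d}$. Using $\beta(tT)D^*=D^*\beta(tDD^*)$ and expanding in these eigenvectors gives
$$
(\beta(tT)g)(H)=q^{(1-d)/2}c_{d,K}.
$$
For this $g$, the right side of (17) is $O(q^{-d/p})$. Hence
$$
|c_{d,K}|\le C_\varepsilon(1+t)^Ce^{\varepsilon K-\eta d}\qquad(K>h,\ 1\le d<K). \tag{18}
$$

As $K\to\infty$, $c_{d,K}$ tends to the sine coefficient $c_d=\frac2\pi\int_0^\pi F(w)\sin(dw)\,\mathrm dw$. The bound (18) degenerates in this limit, so we compare nested grids. Separating even and odd $k$ gives
$$
c_{d,2K}-c_{d,K}=c_{2K-d,\,2K}.
$$
Therefore
$$
c_d=c_{d,2d}+\sum_{K=2d,4d,8d,\dots}c_{2K-d,\,2K}.
$$
For $d\ge h$ and $\varepsilon\le\eta/4$, (18) bounds the term indexed by $K$ by $C_\varepsilon(1+t)^Ce^{-\eta K}$. We obtain
$$
|c_d|\le C_\varepsilon(1+t)^Ce^{-(\eta-2\varepsilon)d}. \tag{19}
$$
This also holds for $d<h$, because $|c_d|\le2$ and $e^{\eta h}\le C(1+t)^C$.

**Step 4: Holomorphic extension.** We use Bernstein's classical argument. By (19), the continuous function $F$ equals its sine series. So
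$$
\beta(t\Lambda(w))=\sum_{d\ge1}c_dU_{d-1}(\cos w)\qquad(0<w<\pi),
$$
where $U_{d-1}$ is the Chebyshev polynomial of the second kind. Since $|U_{d-1}(\cos w)|\le de^{d|\operatorname{Im}w|}$, the series defines a holomorphic function on $tE_q$, where
$$
E_q=\{\Lambda(w):|\operatorname{Im}w|<\eta\}.
$$
On the $t$-dilate of any fixed compact subset of $E_q$, this function is bounded by $C(1+t)^C$.

The set $E_q$ is the interior of an ellipse, symmetric about the real axis, with left endpoint $(q^{1/p}-1)(q^{1-1/p}-1)\ge0$. As $t$ is arbitrary, $\beta$ is real analytic on $(0,\infty)$. Each extension thus agrees with $\beta$ on all of $tE_q\cap\mathbb R$. If two such ellipses intersect, their intersection is convex and contains a real interval. The extensions therefore agree with each other, for all $t$ and $q$.

It remains to find the angle that the ellipses cover. For $0<\tau<1/p-1/2$, let $\zeta=\sqrt{1/4-\tau^2}+i\tau$. Then $\Lambda(\zeta\log q)\in E_q$, and as $q\downarrow1$,
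$$
\frac{\Lambda(\zeta\log q)}{(\log q)^2}\longrightarrow\frac14+\zeta^2=2\zeta\sqrt{1/4-\tau^2}.
$$
The limit has argument $\arcsin(2\tau)$, which can be arbitrarily close to $\theta_p$.

Given $\theta<\theta_p$, we can thus fix a rational $q$ and a point $z_0\in E_q$ with $\theta<\arg z_0<\pi/2$. The segment $[\bar z_0,z_0]$ is a compact subset of $E_q$, and its dilates cover $S_\theta$. Hence $\beta$ is holomorphic on $S_\theta$ and satisfies $|\beta(z)|\le C(1+|z|)^C$ there. This proves claim 3.

**Step 5: Rapid decay.** Let $0<\lambda'<\lambda''$ and let $n\ge4$ be even. In (14), take two cells of size $n/2$, joined by a perfect matching with edge weight $\lambda'/2$, and take $\omega=\lambda''$.

The function $f=\pm n^{-1/2}$, with one sign on each cell, has eigenvalue $\lambda'$. Functions with zero sum that agree at matched nodes have eigenvalue $\lambda''$. The projection on the latter space has diagonal $(n/2-1)/n\ge1/4$. So $\sigma_{(\beta,0,v)}^2\ge\beta(\lambda'')^2/4$ at every node.

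Inequality (15) with $A=\sqrt n$ gives
$$
\min\{\beta(\lambda')^2,\beta(\lambda'')^2\}\le C_\varepsilon n^\varepsilon\big(n^{-1/2}+(\lambda'/\lambda'')^{sp}\big).
$$
Choose $n\asymp(\lambda''/\lambda')^{2s}$ and $\varepsilon=1/4$. The right side becomes $O((\lambda'/\lambda'')^{s/2})$. Set one of the two frequencies equal to $\lambda_0$ and let the other tend to $0$ or $\infty$. This yields
$$
\beta(\lambda)^2\lesssim\min(\lambda,1/\lambda)^{s/2}.
$$

Now suppose the bank is universal, or ideally universal, at $p$. Then the last bound holds for every $s$. Fix $\theta'<\theta<\theta_p$, and apply the two-constants theorem to $z\mapsto\beta(\lambda z)$ on
$$
\{1/2<|z|<2,\ 0<\arg z<\theta\}.
$$
Seen from the points $e^{i\vartheta}$ with $0<\vartheta\le\theta'$, the real side has harmonic measure at least some $c_0>0$ that does not depend on $s$. Together with Step 4, applied for one fixed value of $s$, this gives
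$$
|\beta(\lambda e^{i\vartheta})|\le C_s\min(\lambda,1/\lambda)^{c_0s/4}(1+\lambda)^C,
$$
where the exponent $C$ does not depend on $s$. Negative $\vartheta$ follow by reflection. Since $s$ is arbitrary, $\beta\in\mathcal A(\theta_p)$.

This proves necessity in claim 2. Since $\theta_1=\pi/2$, it also proves necessity in claim 1. ∎
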